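# Frank–Wolfe methods for monotone variational inequalities characterize superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Frank–Wolfe scheme, also called generalized fictitious play, for variational inequalities on bounded closed convex subsets of a real Banach space $X$. For any prescribed vanishing and nonsummable averaging weights, we prove that the gap tends to zero for all monotone Lipschitz mappings if and only if $X$ is superreflexive. In every other space the scheme fails for some inverse-strongly monotone mapping, although its linear subproblems eventually have unique solutions. For the weights $1/(n+1)$ and normalized inverse-strongly monotone problems, we show that the worst-case gap in $\ell_2(X)$ has exact order $(H_X(n)/\ln n)^2$, where $H_X(n)$ measures the norms of truncated $X$-valued Hilbert transforms. Thus $\ell_2(X)$ has the Hilbert space rate if and only if $X$ is a UMD space. The counterexamples rest on an extension theorem for inverse-strongly monotone data along a curve, valid in every Banach space.

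**MSC:** 47J20; 47H05; 46B07; 49M05; 91A26

**Keywords:** variational inequality; Frank–Wolfe method; fictitious play; inverse-strongly monotone mapping; superreflexive space; UMD space

## 1 Introduction

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, and $C\subset X$ is nonempty, bounded, closed and convex. A mapping $A:C\to X^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. It is *$\alpha$-inverse-strongly monotone* ($\alpha$-ism), where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Such a mapping is monotone and $1/\alpha$-Lipschitz. The variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solutions are the zeros of the nonnegative *gap function*

$$g(x)=\sup_{y\in C}\langle Ax,x-y\rangle .$$

In a Hilbert space, a basic tool for VIP (1.1) is the relaxed projection step

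$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C(x_n-\lambda Ax_n).\tag{1.2}$$

Ceng and Wen [1] combine steps of this kind to solve systems of variational inequalities for $\alpha$-ism mappings. Their argument uses the nonexpansiveness of $P_C(I-\lambda A)$, which is guaranteed for $\lambda\le2\alpha$. Their Theorems 4.1 and 4.2, however, are stated with no upper bound on $\lambda$, and the second allows vanishing weights. This raises the question of how much the averaging achieves when the step is not short.

We consider the extreme case $\lambda\to\infty$, in which (1.2) becomes

$$\begin{cases}s_n\in\operatorname{argmin}_{y\in C}\langle Ax_n,y\rangle,\\ x_{n+1}=(1-\beta_n)x_n+\beta_ns_n .\end{cases}\tag{1.3}$$

Scheme (1.3) involves neither an inner product nor a norm, so it makes sense in any Banach space.

If $A$ is the Lipschitz derivative of a convex function, (1.3) is the method of Frank and Wolfe [2], and the objective values converge to the infimum regardless of the geometry of $X$; see [3]. For zero-sum games and $\beta_n=1/(n+1)$ it is fictitious play. Convergence was proved by Robinson [4] for finite games and by Danskin [5] for continuous games on compact sets. Hammond [6] proposed the scheme for variational inequalities and conjectured convergence for strongly monotone mappings on polytopes. After partial results in [7], Hough settled the conjecture by the following theorem.

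**Theorem H** (see [8]) *Let $C\subset\mathbf R^d$ be compact and convex, and let $A$ be monotone and of class $C^1$. If $\beta_n\to0$ and $\sum\beta_n=\infty$, then scheme* (1.3) *satisfies $g(x_n)\to0$.*

Harks [9] obtained rates on polytopes. For monotone Lipschitz mappings on general compact convex sets in Euclidean space, he bounded the gap by $O((\ln\ln n/\ln n)^{1/3})$. This bound is reported in [10, Section 1.6], together with dimension-free polynomial rates in the strongly monotone case. Examples of slow fictitious play are given in [11, 12].

In this paper we determine the Banach spaces in which (1.3) works, with no compactness assumption. Our results are the following.

(i) Fix any vanishing, nonsummable weights. The gap tends to zero for all monotone Lipschitz mappings on all bounded closed convex sets if and only if $X$ is superreflexive. Otherwise the scheme fails already for an ism mapping (Theorem 3.1).

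(ii) Let $\beta_n=1/(n+1)$. For $1$-ism mappings on sets of diameter at most one, the worst-case gap in $\ell_2(X)$ is determined, up to absolute constants, by the norms of the truncated Hilbert transforms on $L_2(\mathbf R;X)$. It is $O(\ln^{-2}n)$ exactly when $X$ is a UMD space (Theorem 3.2).

(iii) Finite data that are strongly monotone with respect to the arc length of their values extend to an ism mapping on all of $X$, with a loss of at most the factor $28$ in the constant (Proposition 3.2). This is what allows a counterexample to be placed in every nonsuperreflexive space.

Several ideas come from earlier work. The study of the gap along a continuous path follows [8, 13]. Triangular patterns govern the bounds for double oracle algorithms in [14], and their relation to the Hilbert kernel goes back to Kwapień and Pełczyński [15]; see also [16]. Our extension argument refines the Debrunner–Flor approach [17] by a strongly convex penalty. For mirror descent, a link between convergence and martingale type was established in [18]. There the geometry enters the algorithm through the regularizer, whereas (1.3) is the same in every space.

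## 2 Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants only. We write $\|\cdot\|_2$ for the norms of $L_2(\mathbf R;X)$ and $L_2(\mathbf R;X^*)$. Each of these spaces is norming for the other.

A space is *superreflexive* if every Banach space finitely representable in it is reflexive. Equivalently, it has an equivalent uniformly convex norm. It is a *UMD space* if $X$-valued martingale differences are unconditional in $L_2$. We refer to [19] for both notions.

**Definition 2.1** A *$\theta$-ladder of length $n$* in $X$, where $\theta>0$, consists of $u_1,\dots,u_n\in X$ and $f_1,\dots,f_n\in X^*$, all of norm at most one, such that

$$\langle f_i,u_j\rangle=\theta\,\mathbf 1_{\{j\le i\}} .$$

Ladders are *mutually orthogonal* if the functionals of each vanish on the vectors of the others.

**Lemma 2.1** *If $X$ is not superreflexive, then it contains a sequence of mutually orthogonal $\frac18$-ladders of any prescribed finite lengths.*

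*Proof* By James's theorem ([20]; see [19, Chapter 11]), a nonsuperreflexive space contains $\frac12$-ladders of every finite length. This applies to every closed subspace of finite codimension in $X$.

Put $X_1=X$. Given $X_m$, choose in it a $\frac12$-ladder of the $m$th prescribed length, and let $E_m$ be the span of its vectors. Take finitely many norm-one functionals that norm $E_1+\dots+E_m$ up to the factor $2$. Let $X_{m+1}$ be the intersection of their kernels with $X_m$. Then

$$\|e\|\le2\|e+y\|,\quad\forall e\in E_1+\dots+E_m,\ y\in X_{m+1}.$$

So the algebraic sum of the $E_k$ is direct, and its projection onto $E_m$ has norm at most $4$. Compose the functionals of the $m$th ladder with this projection, divide by $4$, and extend by the Hahn–Banach theorem. □

**Definition 2.2** For $0<a\le b$ and $f\in L_2(\mathbf R;X)$, put

$$\mathcal H_{a,b}f(t)=\int_{a<|r|<b}f(t+r)\,\frac{dr}{r}.$$

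For $N\ge2$, let

$$H_X(N)=1+\sup\{\|\mathcal H_{a,b}\|:0<a\le b\le Na\}.$$

By dilation, $\|\mathcal H_{a,b}\|$ depends only on $b/a$. Also $1\le H_X(N)\le1+2\ln N$. Fubini's theorem gives $H_{\ell_2(X)}=H_X$, and duality gives $H_{X^*}=H_X$.

Part (a) below is the theorem of Burkholder [21] and Bourgain [22]. Estimates like (b) are known (compare [16]), and we include a proof.

**Lemma 2.2**

(a) *$H_X$ is bounded if and only if $X$ is a UMD space.*

(b) *If $X$ is superreflexive, then $H_X(N)=O((\ln N)^{1-1/q})$ for some $q\in[2,\infty)$.*

*Proof of* (b) By Pisier's renorming theorem [23], we may assume that $X$ has modulus of convexity of power type $q$. Then so does $L_2(\mathbf R;X)$ [24, Theorem 1.e.9]. Hence there is $K$ such that

$$\|F-G\|_2^q\le K\bigl(\|F\|_2-\|\tfrac12(F+G)\|_2\bigr)\quad\text{whenever }\|F\|_2=\|G\|_2\le1 .$$

Let $\|f\|_2\le1$ and $F_h^\pm=\frac1h\int_0^hf(\cdot\pm r)\,dr$. These two functions are translates of each other. Call their common norm $m(h)\le1$. Their average has norm $m(2h)$, so

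$$\int_a^b\|F_h^+-F_h^-\|_2^q\,\frac{dh}h\le K\int_a^b\bigl(m(h)-m(2h)\bigr)\frac{dh}h\le K\ln2 .$$

Integration by parts gives

$$\mathcal H_{a,b}f=\bigl[F_h^+-F_h^-\bigr]_{h=a}^{h=b}+\int_a^b(F_h^+-F_h^-)\frac{dh}h .$$

By Hölder's inequality, $\|\mathcal H_{a,b}\|\le4+K^{1/q}(\ln(b/a))^{1-1/q}$. □

For $Y\in L_2(\mathbf R;X^*)$ and $V\in L_2(\mathbf R;X)$, we use the notation

$$\begin{aligned}\sigma(r)&=\int\langle Y(t),V(t+r)\rangle\,dt,& P(h)&=\int_0^h[\sigma(r)+\sigma(-r)-2\sigma(0)]\,dr,\\ \omega(r)&=\|Y(\cdot+r)-Y\|_2,&\Omega(\rho)&=\sup_{0\le r\le\rho}\omega(r).\end{aligned}\tag{2.1}$$

The function $\omega$ is even and subadditive, and $|\sigma(r+u)-\sigma(r)|\le\omega(u)\|V\|_2$.

**Lemma 2.3** *If $0<\rho\le b\le N\rho$, then*

$$\int_\rho^b\frac{P(h)}{h^3}\,dh\le4H_X(N)\|V\|_2\frac{\Omega(\rho)}\rho .$$

*Proof* Put $S=\|V\|_2\Omega(\rho)/\rho$ and $\tilde\sigma(r)=\frac1\rho\int_0^\rho\sigma(r+u)\,du$. Define $\tilde P$ from $\tilde\sigma$ as in (2.1). Since $|\tilde\sigma-\sigma|\le\rho S$, we have $|P(h)-\tilde P(h)|\le4h\rho S$. Replacing $P$ by $\tilde P$ therefore changes the integral by at most $4S$.

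With $B=(Y(\cdot-\rho)-Y)/\rho$, we have $\tilde\sigma'(r)=\int\langle B(t),V(t+r)\rangle\,dt$. Moreover,

$$\tilde P(h)=h^2\int_0^1(1-v)[\tilde\sigma'(vh)-\tilde\sigma'(-vh)]\,dv .$$

Consequently

$$\int_\rho^b\frac{\tilde P(h)}{h^3}\,dh=\int_0^1(1-v)\int\langle B,\mathcal H_{v\rho,vb}V\rangle\,dt\,dv\le\tfrac12(H_X(N)-1)S .$$

Adding $4S$ proves the claim. □

The last lemma supplies the penalty for our extension theorem. Fix real numbers $t_0<\dots<t_n$. Let $\Delta\subset\mathbf R^{n+1}$ be the simplex of probability measures on these points, with vertices $e_0,\dots,e_n$. Equip it with the Wasserstein distance

$$W(\nu,\nu')=\int_{\mathbf R}|\nu(r,\infty)-\nu'(r,\infty)|\,dr .$$

**Lemma 2.4** *There is a continuous function $\Psi$ on $\Delta$ such that, for all $k$, all $\nu,\nu'\in\Delta$ and all $s\in[0,1]$,*

$$-\sum_i\nu_i(t_i-t_k)^2\le\Psi(\nu)\le0,\tag{2.2}$$

$$\Psi((1-s)\nu+s\nu')\le(1-s)\Psi(\nu)+s\Psi(\nu')-\tfrac1{28}s(1-s)W(\nu,\nu')^2 .\tag{2.3}$$

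*Proof* For a nonincreasing step function $u:(0,\infty)\to[0,1]$ with bounded support, set

$$M(u)=\int_0^\infty u^{3/2}\,dr,\qquad\Phi(u)=M(u)^2+\int_0^\infty r\,u^{3/2}\,dr .$$

Since $(\int u)^2\le2\int ru$, we have $0\le\Phi(u)\le3\int ru$.

Consider a segment of such functions with direction $v\ne0$. Let $u$ be an interior point of it and $M=M(u)$. Then $v=0$ wherever $u=0$, and the second derivative along the segment satisfies

$$\Phi''\ge\frac34\int_{\{u>0\}}(2M+r)\,u^{-1/2}v^2\,dr .$$

As $u$ is nonincreasing, $ru(r)^{3/2}\le M$. Hence

$$\int_0^\infty\frac{u^{1/2}}{2M+r}\,dr\le\frac12+\int_M^\infty M^{1/3}r^{-4/3}\,dr=\frac72 .$$

The Cauchy–Schwarz inequality now gives $\Phi''\ge\frac3{14}\|v\|_1^2$.

For each $k$, apply $\Phi$ to the two tails $r\mapsto\nu(t_k+r,\infty)$ and $r\mapsto\nu(-\infty,t_k-r)$, and call the sum $\Phi_k(\nu)$. Then

$$0\le\Phi_k(\nu)\le\frac32\sum_i\nu_i(t_i-t_k)^2 .$$

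The $L_1$ distances between the corresponding tails of $\nu$ and $\nu'$ add up to $W(\nu,\nu')$. Thus $\Phi_k''\ge\frac3{28}W(\nu,\nu')^2$ along the segment from $\nu$ to $\nu'$. Define

$$\Psi(\nu)=\max_k\Bigl[\tfrac23\Phi_k(\nu)-\sum_i\nu_i(t_i-t_k)^2\Bigr].$$

This function satisfies (2.2). Each bracket satisfies (2.3), and hence so does their maximum. □

## 3 Main results

We allow errors in the linear subproblems. A *run* is a sequence with $x_0\in C$ and

$$\begin{cases}s_n\in C,\quad\langle Ax_n,s_n-y\rangle\le\varepsilon_n,\quad\forall y\in C,\\ x_{n+1}=(1-\beta_n)x_n+\beta_ns_n .\end{cases}\tag{3.1}$$

It is *exact* if all $\varepsilon_n=0$. The weights are fixed in advance and satisfy

(C1) $\beta_0\in(0,1]$ and $\beta_n\in(0,1)$ for $n\ge1$;

(C2) $\beta_n\to0$ and $\sum_n\beta_n=\infty$.

Four propositions precede the theorems. The first is an upper bound.

**Proposition 3.1** *Let $\operatorname{diam}C\le D$, and let $A$ be monotone and $L$-Lipschitz, where $D,L>0$. For a run of* (3.1), *put*

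$$E_1=g(x_1),\qquad E_{k+1}=(1-\beta_k)E_k+\beta_k(\varepsilon_k+LD^2\beta_k).$$

*If $N\ge2$ and $E_n\le LD^2N^{-3}$, then*

$$g(x_n)\lesssim LD^2\,\frac{H_X(N)}{\ln N}.\tag{3.2}$$

*If in addition $A$ is $\alpha$-ism and $L=1/\alpha$, then*

$$g(x_n)\lesssim\frac{D^2}\alpha\Bigl(\frac{H_X(N)}{\ln N}\Bigr)^2.\tag{3.3}$$

*Proof* Translate so that $x_n=0$, and write $g=g(x_n)$ and $H=H_X(N)$. In the merely monotone case put $\alpha=0$.

*Step 1: a continuous path.* Let $t_n=0$ and $t_k=t_{k+1}+\ln(1-\beta_k)$ for $1\le k<n$. Define

$$s(t)=\begin{cases}x_1,&t<t_1,\\ s_k,&t_k\le t<t_{k+1},\\ 0,&t\ge0,\end{cases}\qquad x(t)=\int_{-\infty}^te^{r-t}s(r)\,dr .$$

The path $x(\cdot)$ lies in $C$ and is $D$-Lipschitz. It runs through the segment $[x_k,x_{k+1}]$ during $[t_k,t_{k+1}]$ and vanishes for $t\ge0$. Therefore

$$\langle Ax(t),s(t)-y\rangle\le\varepsilon(t),\quad\forall t<0,\ y\in C,\tag{3.4}$$

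where $\varepsilon(t)=g(x_1)$ for $t<t_1$ and $\varepsilon(t)=\varepsilon_k+LD^2\beta_k$ on $[t_k,t_{k+1})$. Note that $\int_{-\infty}^0e^t\varepsilon(t)\,dt=E_n$.

Put $a(t)=Ax(t)-A0$, and use the notation (2.1) with

$$Y(t)=e^{t/2}a(t),\qquad V(t)=e^{t/2}s(t).$$

Then $\|Y\|_2\le LD$ and $\|V\|_2\le D$. For $h>0$, let

$$d(h)=\Bigl(\int e^t\|a(t+h)-a(t)\|^2dt\Bigr)^{1/2}=\|e^{-h/2}Y(\cdot+h)-Y\|_2 .$$

The triangle inequality gives $d(h)\ge(1-e^{-h/2})\|Y\|_2$, and hence

$$\omega(h)\le2d(h)\le2LDh.\tag{3.5}$$

In particular, $\sigma$ is $2LD^2$-Lipschitz. It is also bounded by $LD^2$. Define

$$Q(r)=\int e^t\langle a(t),s(t+r)-s(t)\rangle\,dt=e^{-r/2}\sigma(r)-\sigma(0).$$

For $|r|\le1$ it follows that

$$|Q(r)|\lesssim LD^2|r|,\qquad\bigl|Q(r)+Q(-r)-[\sigma(r)+\sigma(-r)-2\sigma(0)]\bigr|\lesssim LD^2r^2.\tag{3.6}$$

*Step 2: use of the minimization.* We have $\int e^ts(t+r)\,dt=e^{-r}x(0)=0$. So $a(t)$ may be replaced by $Ax(t)$ in the definition of $Q$.

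Let $0<r\le1$. The expression $\langle Ax(t),s(t+r)-s(t)\rangle$ vanishes for $t\ge0$, and it is at least $-\varepsilon(t)$ for $t<-r$. For $-r\le t<0$ we have $s(t+r)=0$, and (3.4) gives

$$\langle Ax(t),-s(t)\rangle\ge\sup_{y\in C}\langle Ax(t),-y\rangle-\varepsilon(t)\ge g-LD^2r-\varepsilon(t).$$

Since $1-e^{-r}\ge r/2$, we obtain

$$Q(r)\ge\tfrac12gr-LD^2r^2-E_n.\tag{3.7}$$

*Step 3: use of monotonicity.* By (3.5),

$$Z(h):=\int e^t\langle a(t+h)-a(t),x(t+h)-x(t)\rangle\,dt\ge\alpha d(h)^2\ge\frac\alpha4\omega(h)^2 .$$

A change of variable gives

$$Z(h)=\int e^t\bigl\langle a(t),[x(t)-e^{-h}x(t-h)]-[x(t+h)-e^{-h}x(t)]\bigr\rangle\,dt .$$

The two brackets equal $\int_0^he^{-r}s(t-r)\,dr$ and $\int_0^he^{r-h}s(t+r)\,dr$. The two weights have the same integral, so

$$Z(h)=\int_0^h\bigl[e^{-r}Q(-r)-e^{r-h}Q(r)\bigr]dr .$$

For $h\le1$, this and (3.6) show that $P(h)$ differs from $Z(h)+2\int_0^hQ(r)\,dr$ by at most an absolute multiple of $LD^2h^3$. By (3.7), there is an absolute constant $c_1$ such that

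$$\frac{P(h)}{h^2}\ge\frac g2+\frac\alpha4\frac{\omega(h)^2}{h^2}-\frac{2E_n}h-c_1LD^2h.\tag{3.8}$$

*Step 4: summation over scales.* For $N^{-2}\le h\le N^{-1}$, the two error terms in (3.8) total at most $(2+c_1)LD^2/N$. If this number is at least $g/4$, both conclusions hold, because $H\ge1$. Assume that it is smaller. For $N^{-2}\le\rho\le N^{-1}$, Lemma 2.3 and (3.5) then give

$$\Lambda(\rho):=\int_\rho^{1/N}\Bigl(g+\alpha\frac{\omega(h)^2}{h^2}\Bigr)\frac{dh}h\le16HD\,\frac{\Omega(\rho)}\rho\le32HLD^2.\tag{3.9}$$

Taking $\rho=N^{-2}$ proves (3.2).

Now let $\alpha=1/L$. For $0\le r\le\rho/4$, average the inequality $\omega(r)\le\omega(h)+\omega(h+r)$ over $h\in[\rho/2,3\rho/4]$. This yields

$$\Omega(\rho)\le4\Omega(\rho/4)\le\frac{32}\rho\int_{\rho/2}^\rho\omega(h)\,dh .$$

With $K=512HD$, the Cauchy–Schwarz inequality and (3.9) give

$$\Lambda(\rho)^2\le K^2\int_{\rho/2}^\rho\frac{\omega(h)^2}{h^3}\,dh .$$

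Put $J=\lfloor\log_2N\rfloor$, $\gamma=\alpha g\ln2/K^2$, and $\xi_j=\alpha\Lambda(2^{-j}/N)/K^2$ for $0\le j\le J$. Then

$$0\le\xi_j<1,\qquad\xi_{j+1}\ge\xi_j+\gamma+\xi_j^2 .$$

Hence $\xi_j\ge j\gamma$, and for $1\le j<J$,

$$\frac1{\xi_j}-\frac1{\xi_{j+1}}\ge\frac1{1+\xi_j}\ge\frac12 .$$

For $i=\lceil J/2\rceil$ we get $1/\xi_i\ge1+(J-i)/2\ge J/4$. Thus $\gamma\le\xi_i/i\le8/J^2$, which is (3.3). □

We turn to lower bounds. A ladder will tell us what the mapping should be along one trajectory. The next proposition extends it from there. In Hilbert spaces one could use the Kirszbraun theorem, but that theorem is not available in a general Banach space.

**Proposition 3.2** *Let $X$ be any Banach space. Let $\mu>0$, $t_0<\dots<t_n$ and $(x_k,a_k)\in X\times X^*$ satisfy, for all relevant $i,k$,*

$$\|a_k-a_{k-1}\|\le t_k-t_{k-1},\qquad\langle a_i-a_k,x_i-x_k\rangle\ge\mu(t_i-t_k)^2 .$$

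*Then there is a $\frac\mu{28}$-ism mapping $B:X\to\operatorname{conv}\{a_0,\dots,a_n\}$ with $Bx_k=a_k$ for all $k$.*

*Proof* For $\nu\in\Delta$, put $a(\nu)=\sum_i\nu_ia_i$. Summation by parts gives

$$\|a(\nu)-a(\nu')\|\le W(\nu,\nu').$$

Take $\Psi$ from Lemma 2.4 and extend it by $+\infty$ outside $\Delta$. Define a skew-symmetric matrix $S$ and a linear map $z:X\to\mathbf R^{n+1}$ by

$$S_{ik}=\tfrac12\langle a_i-a_k,x_i+x_k\rangle,\qquad z(x)_i=\langle a_i,x\rangle .$$

The operator $S+\frac\mu2\partial\Psi$ is maximal monotone and has bounded domain, so it is surjective. For each $x$ there is therefore $\nu\in\Delta$ with

$$z(x)\in S\nu+\tfrac\mu2\partial\Psi(\nu).\tag{3.10}$$

If $\nu'$ solves (3.10) for $x'$, then skew-symmetry and (2.3) give

$$\langle a(\nu)-a(\nu'),x-x'\rangle=(z(x)-z(x'))\cdot(\nu-\nu')\ge\frac\mu{28}W(\nu,\nu')^2 .$$

So the solution $\nu=\nu(x)$ is unique, and $Bx=a(\nu(x))$ is $\frac\mu{28}$-ism.

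It remains to show that $\nu(x_k)=e_k$. We have

$$(z(x_k)-Se_k)_i=\langle a_k,x_k\rangle-\tfrac12\langle a_i-a_k,x_i-x_k\rangle .$$

By (2.2), $\Psi(e_k)=0$, and for every $\nu\in\Delta$,

$$(z(x_k)-Se_k)\cdot(\nu-e_k)\le-\frac\mu2\sum_i\nu_i(t_i-t_k)^2\le\frac\mu2\bigl(\Psi(\nu)-\Psi(e_k)\bigr).$$

Thus $e_k$ solves (3.10) for $x=x_k$. □

We next divide time into overlapping windows. Put

$$\tau_k=\sum_{j<k}\beta_j,\qquad\delta=\tfrac1{32},\qquad\kappa=\tfrac1{16},\qquad\eta=\delta\kappa .$$

Let $j_0$ be the least index such that $\beta_j\le\delta$ for all $j\ge j_0$. Let $p_1$ be the least index with $\tau_{p_1}>\tau_{j_0}+3$, and let $p_{m+1}$ be the least index with $\tau_{p_{m+1}}\ge\tau_{p_m}+\delta$. Finally, put

$$q_m=p_{m+2},\qquad I_m=\{p_m,\dots,q_m-1\}.$$

Then $\tau_{q_m}-\tau_{p_m}\le\frac18$, and each index belongs to at most two windows $I_m$.

**Proposition 3.3** *Let $p_2\le n\le\infty$. Suppose that $X$ contains mutually orthogonal $\theta$-ladders of lengths $|I_m|+1$, one for each $m$ with $p_m<n$. Then there are a closed convex set $C\ni0$ of diameter at most one, a $1$-ism mapping $A:C\to X^*$ with $A0=0$, and an exact run up to time $n$ with the following property. For every integer $k$ with $p_2\le k\le n$, the point $s_k$ is the unique minimizer of $\langle Ax_k,\cdot\rangle$ on $C$, and*

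$$g(x_k)\gtrsim\theta^2 .$$

*Proof* Below, $m$ ranges over the indices with $p_m<n$. Divide the functionals by $\theta$ and relabel. We obtain vectors $u_*^m,u_j^m$ of norm at most one and functionals $f_i^m$ of norm at most $1/\theta$, for $i,j\in I_m$, such that

$$f_i^m(u_*^m)=1,\qquad f_i^m(u_j^m)=\mathbf 1_{\{j\le i\}} .$$

Put $u_j^m=0$ for $j\notin I_m$, and define

$$b_j^m=\begin{cases}\kappa,&\tau_{p_m}-3\le\tau_j<\tau_{p_m},\\-\eta(\tau_{q_m}-\tau_j),&j\in I_m,\\0,&\text{otherwise},\end{cases}\qquad s_j=\sum_m(b_j^mu_*^m+u_j^m).$$

By orthogonality,

$$f_i^m(s_j)=b_j^m+\mathbf 1_{\{p_m\le j\le i\}}.\tag{3.11}$$

Let $C=\overline{\operatorname{conv}}\{s_j:j\ge0\}$, let $x_0=s_0=0$, and let $x_{k+1}=(1-\beta_k)x_k+\beta_ks_k$.

For each $j$, the value $b_j^m=\kappa$ occurs for at most $96$ indices $m$. Hence $\|s_j\|\le9$ and $\operatorname{diam}C\le18$. Also

$$\sum_m\max_{i\in I_m}\bigl(f_i^m(x)\bigr)^+\le8,\quad\forall x\in C.\tag{3.12}$$

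Indeed, this holds at each $s_j$, and the left side is convex and lower semicontinuous.

*Step 1: one window.* Fix $m$. For $k\le p_m$, the number $f_i^m(x_k)$ does not depend on $i$ and is nondecreasing in $k$. Its value $\ell_m$ at $k=p_m$ satisfies

$$\kappa\ge\ell_m\ge\kappa(1-e^{-(3-\delta)})\ge\tfrac1{32}.$$

For $p_m\le k\le q_m$ we have $f_i^m(x_k)\le\kappa+\tau_k-\tau_{p_m}\le\frac3{16}$. Consequently

$$f_i^m(s_j-x_j)\ge\mathbf 1_{\{j\le i\}}-\tfrac14,\quad\forall i,j\in I_m .$$

Put $a_k^m=\sum_{i=p_m}^{k-1}\beta_if_i^m$ for $p_m\le k\le q_m$. For $p_m\le l<k\le q_m$,

$$\langle a_k^m-a_l^m,x_k-x_l\rangle=\sum_{i,j=l}^{k-1}\beta_i\beta_jf_i^m(s_j-x_j)\ge\tfrac14(\tau_k-\tau_l)^2 .$$

Apply Proposition 3.2 with $t_k=\tau_k/\theta$ and $\mu=\theta^2/4$. It gives a $\frac{\theta^2}{112}$-ism mapping $B_m$ with $B_mx_k=a_k^m$ for $p_m\le k\le q_m$. Every value of $B_m$ is a nonnegative combination of the $f_i^m$ with total coefficient at most $\frac18$.

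Since $B_mx_{p_m}=0$, we have $\frac{\theta^2}{112}\|B_mx\|^2\le\langle B_mx,x-x_{p_m}\rangle$. It follows that

$$B_mx=0\quad\text{whenever }\max_if_i^m(x)\le\ell_m.\tag{3.13}$$

In particular, $B_m0=0$, and $B_mx_k=0$ for $k\le p_m$. For $k\ge q_m$ we have $f_i^m(x_k)\le\frac3{16}e^{-(\tau_k-\tau_{q_m})}$. So $B_mx_k=0$ also when $\tau_k\ge\tau_{q_m}+2$.

*Step 2: the mapping.* Define $A=\sum_mB_m$ on $C$. By (3.12) and (3.13), at most $256$ terms are nonzero at any point. Hence

$$\|Ax-Ay\|^2\le512\sum_m\|B_mx-B_my\|^2 ,$$

and $A$ is $\alpha$-ism with $\alpha=\theta^2/(112\cdot512)$.

*Step 3: the points $s_k$ are minimizers.* Fix an integer $k\le n$. Put

$$c_m(j)=\langle B_mx_k,s_j-s_k\rangle,\qquad c(j)=\sum_mc_m(j).$$

If $k\le p_m$, then $c_m=0$.

If $p_m<k<q_m$, write $\rho=\tau_k-\tau_{p_m}$. From $B_mx_k=a_k^m$ and (3.11),

$$\begin{cases}c_m(j)\ge\rho\eta\beta_k,&j>k,\\ c_m(j)=(1-\rho\eta)(\tau_k-\tau_j),&p_m\le j\le k,\\ c_m(j)\ge\rho b_j^m+\rho\eta\beta_k,&j<p_m .\end{cases}\tag{3.14}$$

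All these numbers are nonnegative.

If $k\ge q_m$, then $f_i^m(s_k)=0$ for all $i$. In this case $c_m(j)$ can be negative only if $j\in I_m$ and $\tau_k<\tau_{q_m}+2$. Then

$$0<\tau_k-\tau_j<3,\qquad c_m(j)\ge-\tfrac\eta8(\tau_k-\tau_j).\tag{3.15}$$

For a given $j$, this happens for at most two values of $m$.

For $k<p_2$ the last case does not occur. So $c\ge0$, and $s_k$ is a minimizer.

For $k\ge p_2$, choose $m$ with $p_{m+1}\le k<p_{m+2}$. For this $m$, (3.14) holds with $\rho\ge\delta$. It gives $c_m(j)\ge\frac\eta3(\tau_k-\tau_j)$ whenever $0<\tau_k-\tau_j\le3$, since $b_j^m=\kappa$ if also $j<p_m$. Combining this with (3.15), we obtain

$$\begin{cases}c(j)\ge\frac\eta{12}(\tau_k-\tau_j),&\text{if }0<\tau_k-\tau_j\le3,\\ c(j)\ge\delta\eta\beta_k,&\text{for all other }j\ne k.\end{cases}\tag{3.16}$$

Thus $\gamma_k:=\inf_{j\ne k}c(j)>0$. By convexity and continuity,

$$\langle Ax_k,y-s_k\rangle\ge\frac{\gamma_k}{18}\|y-s_k\|,\quad\forall y\in C.$$

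So $s_k$ is the unique minimizer.

*Step 4: the gap.* Let $p_2\le k\le n$. The point $x_k$ is a convex combination of $s_0,\dots,s_{k-1}$. If $1\le\tau_k-\tau_j\le3$, the coefficient of $s_j$ is

$$\beta_j\prod_{j<i<k}(1-\beta_i)\ge e^{-6}\beta_j .$$

The numbers $\beta_j$ for these indices sum to at least one. By (3.16),

$$g(x_k)=\langle Ax_k,x_k-s_k\rangle\ge e^{-6}\eta/12 .$$

Finally, replace $C$ by $C/18$ and $A$ by $x\mapsto\frac\alpha{18}A(18x)$. The new mapping is $1$-ism, the rescaled sequence is an exact run, and all gaps are multiplied by $\alpha/18^2\asymp\theta^2$. □

To match Proposition 3.1, we convert a large Hilbert transform into a ladder by averaging over dilations.

**Proposition 3.4** *For every $n\ge2$, the space $\ell_2(X)$ contains a $\theta$-ladder of length $n$ with $\theta\gtrsim H_X(n)/\ln n$.*

*Proof* Let $\mathcal K$ be the set of $n\times n$ matrices $(\langle f_i,u_j\rangle)$, with $u_j$ and $f_i$ in the unit balls of $\ell_2(X)$ and $\ell_2(X^*)$. This set is symmetric, and weighted direct sums show that it is convex. It contains the all-ones matrix and every matrix unit. So it is a neighborhood of zero, and $\overline{\mathcal K}\subset2\mathcal K$. Tensor products show that $\mathcal K$ is stable under entrywise multiplication by $(\langle v_i,w_j\rangle)$, for unit vectors $v_i,w_j$ of a Hilbert space.

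Put $d_{ij}=i-j+\frac12$. Let $Y$ and $V$ be step functions with bounded support and $L_2$ norm at most one, and define $\sigma$ by (2.1). For every real $\lambda$, the matrix $(\sigma(\lambda d_{ij}))$ belongs to $\mathcal K$. To see this, pair $Y(\cdot-\lambda(i+\frac12))$ with $V(\cdot-\lambda j)$ and pass to a common partition.

The function $T(r)=(1-|r|)^+$ is the scalar correlation of $\mathbf 1_{[0,1]}$ with itself. Hence entrywise multiplication by $(T(\lambda d_{ij}))$ preserves $\mathcal K$.

For $1\le N\le n$, let

$$\chi(r)=2T\Bigl(\frac r{2N}\Bigr)-T\Bigl(\frac rN\Bigr)-2T(r)+T(2r).$$

Then $0\le\chi\le1$. Moreover, $\chi=1$ for $1\le|r|\le N$, and $\chi=0$ unless $\frac12\le|r|\le2N$. Define

$$\psi(r)=\tfrac12(\sigma(r)-\sigma(-r))\chi(r),\qquad I=\int_0^\infty\psi(r)\frac{dr}r .$$

We have $(\psi(\lambda d_{ij}))\in6\mathcal K$. Since $\psi$ is odd and $\frac12\le|d_{ij}|\le n$,

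$$\int_{1/(2n)}^{4n}\psi(\lambda d_{ij})\frac{d\lambda}\lambda=I\operatorname{sign}d_{ij}.$$

With $\vartheta=I/(6\ln(8n^2))$, it follows that $(\vartheta\operatorname{sign}d_{ij})\in\overline{\mathcal K}$. In particular $|\vartheta|\le1$. Averaging with $\vartheta$ times the all-ones matrix gives $(\vartheta\mathbf 1_{\{j\le i\}})\in2\mathcal K$.

It remains to arrange that $I\gtrsim H:=H_X(n)$. If $H\ge10$, choose $N,Y,V$ with

$$\int_{1<|r|<N}\sigma(r)\frac{dr}r=\int\langle Y,\mathcal H_{1,N}V\rangle\,dt\ge H-2 .$$

As $|\sigma|\le1$, we get $I\ge\frac12(H-2)-2\ln2\ge H/4$. If $H<10$, take $N=2$, and choose $Y,V$ to be multiples of indicator functions such that $\sigma(r)=T(r-1)$. Then $I\ge\ln2-\frac12\ge H/60$. □

**Theorem 3.1** *Fix weights satisfying* (C1) *and* (C2). *For a real Banach space $X$, the following statements are equivalent.*

(i) *$X$ is superreflexive.*

(ii) *For every nonempty bounded closed convex $C\subset X$ and every monotone Lipschitz $A:C\to X^*$, every run of* (3.1) *with $\varepsilon_n\to0$ satisfies $g(x_n)\to0$.*

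(iii) *For every such $C$ and every inverse-strongly monotone $A:C\to X^*$, every exact run satisfies $\liminf_ng(x_n)=0$.*

*If $X$ is not superreflexive, then* (iii) *fails for a solvable VIP and a run whose linear subproblems have unique solutions from some index on.*

*Proof* Assume (i). Iterating the recursion for $E_k$ gives, for $n>m$,

$$E_n\le E_m\prod_{k=m}^{n-1}(1-\beta_k)+\sup_{k\ge m}(\varepsilon_k+LD^2\beta_k).$$

So $E_n\to0$. By (3.2), for every fixed $N\ge2$,

$$\limsup_ng(x_n)\lesssim LD^2\frac{H_X(N)}{\ln N}.$$

Letting $N\to\infty$ and using Lemma 2.2(b) proves (ii). Clearly (ii) implies (iii).

If (i) fails, apply Lemma 2.1 and then Proposition 3.3 with $n=\infty$ and $\theta=\frac18$. The resulting VIP has the solution $0$, and the run has all the stated properties. □

Now take $\beta_n=1/(n+1)$. Let $G_n(X)$ be the supremum of $g(x_n)$ over all $C\subset X$ of diameter at most one, all $1$-ism mappings $A:C\to X^*$, and all exact runs $x_0,\dots,x_n$. By scaling, the worst case for diameter $D$ and $\alpha$-ism mappings is $G_n(X)D^2/\alpha$.

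**Theorem 3.2** *Let $\beta_n=1/(n+1)$. There is an absolute constant $n_0$ such that the following hold for every real Banach space $X\ne\{0\}$.*

(a) *If $\operatorname{diam}C\le D$ and $A$ is monotone and $L$-Lipschitz, then every exact run satisfies*

$$g(x_n)\lesssim LD^2\,\frac{H_X(n)}{\ln n},\quad\forall n\ge n_0.$$

(b) *For all $n\ge n_0$,*

$$G_n(X)\lesssim\Bigl(\frac{H_X(n)}{\ln n}\Bigr)^2\asymp G_n(\ell_2(X)).$$

(c) *$G_n(\ell_2(X))=O(\ln^{-2}n)$ if and only if $X$ is a UMD space.*

*Proof* Since $x_1=s_0$ minimizes $\langle Ax_0,\cdot\rangle$, we have $g(x_1)\le LD^2$. The recursion then gives $nE_n\le LD^2(1+\ln n)$. For $n$ beyond an absolute constant, Proposition 3.1 applies with $N=n^{1/4}$. Since $H_X$ is nondecreasing and $H_{\ell_2(X)}=H_X$, this proves (a) and both upper bounds in (b).

For these weights, $p_2$ is an absolute constant. Also

$$\frac{q_m-p_m}{q_m}\le\tau_{q_m}-\tau_{p_m}\le\frac18,$$

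so $|I_m|+1\le n$ whenever $p_m<n$. The space $\ell_2(X)$ is the $\ell_2$-sum of countably many copies of itself. Place a ladder from Proposition 3.4 in each copy and shorten it as needed. These ladders are mutually orthogonal, so Proposition 3.3 gives the lower bound in (b).

Part (c) follows from (b) and Lemma 2.2(a). □

**Remark 3.1** The lower bound is not caused by one bad iterate. In the example, all the gaps $g(x_k)$ with $p_2\le k\le n$ satisfy it. Some enlargement of $X$ is needed in (b): for $X=\mathbf R$, every monotone Lipschitz mapping is a derivative, and the rate is polynomial. Theorem 3.1 needs no enlargement.

**Remark 3.2** Theorems 3.1 and 3.2 compare with earlier work as follows.

(i) Convergence in Euclidean space is known from Theorem H and the estimate of Harks. Theorem 3.1 identifies the largest class of Banach spaces to which it extends for Lipschitz mappings on bounded sets.

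(ii) In every UMD space, including $L_p$ for $1<p<\infty$, Theorem 3.2(a) gives $O(1/\ln n)$. This also improves the Euclidean bound quoted in Section 1.

(iii) There are superreflexive spaces $X$ that are not UMD spaces (see [19, 22]). For these, the scheme always succeeds on monotone Lipschitz problems in $\ell_2(X)$, but $G_n(\ell_2(X))\ln^2n\to\infty$.

## 4 Applications

We first return to the relaxed projection method. Consider

$$\begin{cases}s_n\in\operatorname{argmin}_{y\in C}\bigl\{\lambda_n\langle Ax_n,y\rangle+\frac12\|y-x_n\|^2\bigr\},\\x_{n+1}=(1-\beta_n)x_n+\beta_ns_n .\end{cases}\tag{4.1}$$

In a Hilbert space this is (1.2) with $\lambda=\lambda_n$. The next result needs no extragradient correction and no relation between $\lambda_n$ and $\beta_n$. It concerns steps tending to infinity and makes no assertion about a fixed finite step.

**Theorem 4.1** *Let $X$ be superreflexive, let $C$ be nonempty, bounded, closed and convex, and let $A:C\to X^*$ be monotone and Lipschitz. Assume* (C1), (C2) *and $0<\lambda_n\to\infty$. Then scheme* (4.1) *satisfies $g(x_n)\to0$, and every weak cluster point of $\{x_n\}$ solves VIP* (1.1).

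*Suppose also that $\langle Ax-Ay,x-y\rangle\ge\phi(\|x-y\|)$, where $\phi$ is nondecreasing and positive on $(0,\infty)$. Then $\{x_n\}$ converges strongly to the unique solution.*

*Proof* The minimizers exist by reflexivity. They satisfy (3.1) with $\varepsilon_n=(\operatorname{diam}C)^2/(2\lambda_n)$, so Theorem 3.1 gives $g(x_n)\to0$.

By monotonicity, $\langle Ay,x_n-y\rangle\le g(x_n)$ for all $y\in C$. A weak cluster point $x^*$ therefore satisfies $\langle Ay,y-x^*\rangle\ge0$ on $C$. Replace $y$ by $x^*+t(y-x^*)$, divide by $t$ and let $t\downarrow0$. This gives (1.1).

Such a cluster point exists. Under the additional assumption the solution is unique, and

$$\phi(\|x_n-x^*\|)\le\langle Ax_n,x_n-x^*\rangle\le g(x_n)\to0.\qquad\square$$

Next let $C_1\subset X$ and $C_2\subset X^*$ be nonempty closed convex subsets of the unit balls. Consider the system of finding $(x^*,f^*)\in C_1\times C_2$ such that

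$$\begin{cases}\langle f^*,x-x^*\rangle\ge0,&\forall x\in C_1,\\\langle f^*-f,x^*\rangle\ge0,&\forall f\in C_2 .\end{cases}\tag{4.2}$$

Its solutions are the equilibria of the zero-sum game with payoff $\langle f,x\rangle$. System (4.2) is VIP (1.1) in $X\oplus_2X^*$ for the mapping $A(x,f)=(f,-x)$. The function $g$ is the duality gap, and scheme (1.3) with $\beta_n=1/(n+1)$ is fictitious play.

**Theorem 4.2** *For $n\ge n_0$ and any choice of exact best responses, the duality gap of fictitious play for* (4.2) *after $n$ steps is $\lesssim H_X(n)/\ln n$. With $\ell_2(X)$ in place of $X$, the worst case over all such games and choices has exactly this order.*

*Proof* The mapping $A$ is monotone and $1$-Lipschitz, and $H_{X\oplus_2X^*}=H_X$. The upper bound follows from Theorem 3.2(a).

For the lower bound, take a $\theta$-ladder of length $n+2$ from Proposition 3.4. Let $C_1=\operatorname{conv}\{u_j\}$ and $C_2=\operatorname{conv}\{f_j\}$. This is the classical game of naming the larger number. Suppose that both players have used only the first $k$ strategies, where $k\le n+1$. Then $u_{k+1}$ and $f_{k+1}$ are best responses, with payoffs $0$ and $\theta$. The run that starts at $(u_1,f_1)$ and makes these choices has gap $\theta\gtrsim H_X(n)/\ln n$ at time $n$. □

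In particular, Robinson's theorem holds for all bounded bilinear games of the form (4.2) over a superreflexive space, without norm compactness of either strategy set.

## References

1. Ceng, LC, Wen, CF: Relaxed extragradient methods for systems of variational inequalities. J. Inequal. Appl. **2015**, Article ID 140 (2015)
2. Frank, M, Wolfe, P: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95-110 (1956)
3. Dunn, JC, Harshbarger, S: Conditional gradient algorithms with open loop step size rules. J. Math. Anal. Appl. **62**, 432-444 (1978)
4. Robinson, J: An iterative method of solving a game. Ann. Math. **54**, 296-301 (1951)
5. Danskin, JM: Fictitious play for continuous games. Nav. Res. Logist. Q. **1**, 313-320 (1954)
6. Hammond, JH: Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms. PhD thesis, MIT (1984)
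7. Gidel, G, Jebara, T, Lacoste-Julien, S: Frank-Wolfe algorithms for saddle point problems. In: Proceedings of AISTATS (2017). arXiv:1610.07797
8. Hough, M: Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104 (2026)
9. Harks, T: Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127 (2026)
10. High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. Preprint, arXiv:2612.49211
11. Daskalakis, C, Pan, Q: A counter-example to Karlin's strong conjecture for fictitious play. In: Proceedings of FOCS (2014)
12. Abernethy, J, Lazarsfeld, J, Wibisono, A: Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768 (2026)
13. Hofbauer, J, Sorin, S: Best response dynamics for continuous zero-sum games. Discrete Contin. Dyn. Syst., Ser. B **6**, 215-224 (2006)
14. Assos, A, Attias, I, Dagan, Y, Daskalakis, C, Fishelson, M: Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689 (2023)
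15. Kwapień, S, Pełczyński, A: The main triangle projection in matrix spaces and its applications. Stud. Math. **34**, 43-68 (1970)
16. Pietsch, A, Wenzel, J: Orthonormal Systems and Banach Space Geometry. Cambridge University Press, Cambridge (1998)
17. Debrunner, H, Flor, P: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445-447 (1964)
18. Srebro, N, Sridharan, K, Tewari, A: On the universality of online mirror descent. In: Advances in Neural Information Processing Systems, vol. 24 (2011)
19. Pisier, G: Martingales in Banach Spaces. Cambridge University Press, Cambridge (2016)
20. James, RC: Some self-dual properties of normed linear spaces. In: Symposium on Infinite-Dimensional Topology. Ann. Math. Stud., vol. 69, pp. 159-175 (1972)
21. Burkholder, DL: A geometric condition that implies the existence of certain singular integrals of Banach-space-valued functions. In: Conference on Harmonic Analysis in Honor of Antoni Zygmund, pp. 270-286. Wadsworth, Belmont (1983)
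22. Bourgain, J: Some remarks on Banach spaces in which martingale difference sequences are unconditional. Ark. Mat. **21**, 163-168 (1983)
23. Pisier, G: Martingales with values in uniformly convex spaces. Isr. J. Math. **20**, 326-350 (1975)
24. Lindenstrauss, J, Tzafriri, L: Classical Banach Spaces II. Springer, Berlin (1979)
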